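# Termination of Certified Neural Network Synthesis: A Short Proof from Consecutive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavatteri, Bresolin, and Navarin synthesize ε-certified neural networks with a loop that alternates training, verification, and repair of counterexamples. They prove that the loop terminates if the properties are realizable by a continuous function, the input domain is bounded, and training returns uniformly Lipschitz networks that fit all repaired counterexamples. We give a shorter proof under the same assumptions. The difference of two consecutive networks vanishes at the old counterexamples and is bounded away from zero at the new one, so counterexamples from different iterations are far apart. No normal form, violation score, or property-by-property count is needed. The proof gives an iteration bound that is independent of the number of properties and exact in the worst case. Under the corresponding assumptions, we also prove termination for properties on multiple input-output pairs, which those authors left open.

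## 1 Introduction and Related Work

Counter Example Guided Inductive Synthesis (CEGIS) builds a system by proposing candidates and learning from the ways in which they fail (Solar-Lezama et al. 2006). Over a real input domain there may always be one more failure, so termination needs a proof. For counterexample-guided repair, (Boetius et al. 2023) proves termination for some restricted models and exhibits non-terminating runs in more general settings.

The main theorem of (Zavatteri et al. 2026), Theorem 5.1, gives sufficient conditions for the termination of a CEGIS loop for ReLU networks. The original proof is the only one we know. It rewrites each postcondition in disjunctive normal form and selects a disjunct satisfied by a repaired counterexample. It then estimates each constraint of that disjunct as both input and output vary, obtaining a hypercube that stays free of violations. Finally, it counts over disjuncts and properties.

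Other CEGIS loops have termination proofs based on a real-valued measure of satisfaction. The closest is (Vazquez-Chanlatte et al. 2017, Theorem 1), where a Lipschitz robustness function keeps counterexamples apart in a bounded set; see also (Masti et al. 2023). Such compactness arguments go back to cutting-plane and cutting-set methods (Kelley 1960; Blankenship and Falk 1976; Mutapcic and Boyd 2009). Following that route here would mean defining a score for each postcondition, relating it to the formula and to its relaxation, bounding its Lipschitz constant along the network, and treating each precondition separately.

Our proof instead compares *two networks at the same input*. The idea that hypotheses agreeing on past data can keep disagreeing at new points only finitely often comes from learning theory. It underlies the eluder dimension (Russo and Van Roy 2013), and related arguments appear in online learning of Lipschitz functions (Geneson and Zhou 2023; Doron-Arad et al. 2026). We claim neither this idea nor the compactness step as new. Our contribution is to notice that the termination theorem reduces to them, because every repair moves an output by at least a fixed amount. Table 1 summarizes what this saves.

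*Table 1. Three routes to the termination theorem.*

| Route | Preparation of formulas | Quantity estimated | Counting |
|---|---|---|---|
| Original proof | Disjunctive normal form and choice of a disjunct | Each constraint over a hypercube | Per disjunct and property |
| Robustness function, adapted | A score, with its correctness and Lipschitz bound | The score along the network | Per property |
| This paper | None | The difference of two networks | One sequence |

### Contribution and Organization

- Section 2 recalls the properties and the loop.
- Section 3 proves the termination theorem under its original assumptions, and then derives the worst-case number of iterations that those assumptions allow.
- Section 4 proves termination for multiple input-output pairs under the corresponding assumptions. Section 3 does not depend on it.
- Section 5 concludes.

## 2 Background

The definitions in this section are those of (Zavatteri et al. 2026), in lighter notation.

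### 2.1 Networks and Properties

A ReLU network computes a function $f:\mathbb{R}^n\to\mathbb{R}^m$ by composing affine maps with the coordinatewise map $u\mapsto\max(0,u)$. We identify a network with its function. It is *$\ell$-Lipschitz* if $\|f(x)-f(x')\|\le \ell\|x-x'\|$ for all $x,x'$. We use the maximum norm throughout; other norms only change $\ell$ by a fixed factor.

A *monotone formula* is built with $\wedge$ and $\vee$ from finitely many constraints $g\le 0$, where each $g$ is affine with rational coefficients. A *property* is an implication
$$F_{pre}(x)\Rightarrow F_{post}(x,y)$$
between monotone formulas, with input $x\in\mathbb{R}^n$ and output $y\in\mathbb{R}^m$.

### 2.2 Realizability and Epsilon-Certification

A finite set of properties $\mathcal P$ is *realized* by a function $f$ if every pair $(x,f(x))$ satisfies all of them.

Fix $\varepsilon>0$ and an input domain $X\subseteq\mathbb{R}^n$. The *relaxation* $F^\varepsilon$ of a monotone formula $F$ has $g<\varepsilon$ in place of each constraint $g\le0$. A *counterexample* for a network $f$ is a pair $(x,f(x))$, with $x\in X$, such that for some property $F_{pre}(x)$ is true and $F^\varepsilon_{post}(x,f(x))$ is false. A network without counterexamples is *$\varepsilon$-certified*.

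### 2.3 Counter Example Guided Inductive Synthesis

Iteration $t=1,2,\dots$ of the loop has three phases.

1. **Training** produces a network $f_t$ from the current dataset.
2. **Verification** stops the loop if $f_t$ is $\varepsilon$-certified. Otherwise it returns a finite nonempty set of counterexamples, found by random search or by a complete verifier.
3. **Repair** replaces the output of each counterexample $(x,y)$ by a vector $y'$, nearest in Euclidean distance, such that $(x,y')$ satisfies all the *unrelaxed* properties. The repaired pairs join the dataset permanently, possibly with further sampled pairs.

If $\mathcal P$ is realizable, repair always succeeds, since the admissible outputs at $x$ form a nonempty closed set.

## 3 Termination

We need one fact about formulas.

**Lemma 3.1.** *Let $F$ be a monotone formula. If $F(u)$ is true and $F^\varepsilon(v)$ is false, then $g(v)-g(u)\ge\varepsilon$ for some constraint $g\le0$ of $F$.*

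*Proof.* Otherwise, $g(u)\le0$ implies $g(v)<\varepsilon$ for every constraint. Since $\wedge$ and $\vee$ preserve implications, $F(u)$ implies $F^\varepsilon(v)$. ∎

The following is Theorem 5.1 of (Zavatteri et al. 2026). As in that paper, assumption (3a) covers the repaired counterexamples of all earlier iterations, and nothing is assumed about the error on other data.

**Theorem 3.2.** *Let $\mathcal P$ be a finite set of properties, $\varepsilon>0$, and $\ell\ge0$. Suppose that:*

1. *$\mathcal P$ is realizable by a continuous function;*
2. *the input domain $X$ is bounded;*
3. *every network returned by training (a) has zero error on the repaired counterexamples and (b) is $\ell$-Lipschitz.*

*Then the loop terminates after processing finitely many counterexamples.*

*Proof.* Choose $K>0$ with $\sum_i|d_i|\le K$ for every postcondition constraint $b+c\cdot x+d\cdot y\le0$. Whenever iteration $t$ finds counterexamples, let $x_t$ be the input of one of them. By (1) it is repaired, and by (3a) all of $f_{t+1},f_{t+2},\dots$ take the repaired value at $x_t$.

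The violated postcondition is therefore true at $(x_t,f_{t+1}(x_t))$, while its relaxation is false at $(x_t,f_t(x_t))$. These points have the same input, so Lemma 3.1 gives the first inequality below. The second holds because $f_{t+1}-f_t$ is $2\ell$-Lipschitz and vanishes at $x_s$ for $s<t$:
$$\varepsilon\;\le\;K\,\|(f_{t+1}-f_t)(x_t)\|\;\le\;2K\ell\,\|x_t-x_s\|\qquad\text{for all }s<t. \tag{$*$}$$

An infinite sequence in the bounded set $X$ has two arbitrarily close terms, which $(*)$ forbids. So there are finitely many iterations, and each processes finitely many counterexamples. ∎

The proof does not use continuity of the realizing function. It also never asks whether $x_s$ and $x_t$ violate the same property.

### Number of Iterations

Theorem 3.2 is now proved. Inequality $(*)$ also gives an iteration bound, and the bound cannot be improved in terms of the same parameters.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, let $K$ be as in its proof and let $X$ lie in an axis-parallel cube of side $W$. Then at most*
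$$M=\big(\lfloor 2K\ell W/\varepsilon\rfloor+1\big)^n$$
*iterations find counterexamples. For every $n$ and all positive rationals $K,\ell,W,\varepsilon$, some run satisfying these assumptions, with $M$ properties and $M$ outputs, attains the bound.*

*Proof.* Translate the cube to $[0,W]^n$. By $(*)$, rounding the vectors $2K\ell x_t/\varepsilon$ down coordinatewise gives distinct integer vectors. Their entries lie between $0$ and $\lfloor 2K\ell W/\varepsilon\rfloor$, which proves the bound.

For attainment, let $X=[0,W]^n$ and $r=\varepsilon/(2K)$. Let $a_1,\dots,a_M$ be the points of $X$ whose coordinates are integer multiples of $r/\ell$. Take the properties
$$x=a_j\;\Rightarrow\;K(y_j+r)\le0,\qquad j=1,\dots,M.$$
Their relaxed postconditions are $y_j<r$.

The function $\beta_j(x)=\max(0,\,r-\ell\|x-a_j\|)$ is $\ell$-Lipschitz, equals $r$ at $a_j$, and vanishes at the other grid points. Let the $j$-th output of $f_t$ be $-\beta_j$ if $j<t$, be $\beta_j$ if $j=t$, and be $0$ if $j>t$. Each $f_t$ is $\ell$-Lipschitz. It is a ReLU network because maxima and absolute values can be computed by ReLU units.

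For $t\le M$, the only counterexample for $f_t$ is $(a_t,re_t)$, where $e_t$ is the $t$-th unit vector. Its repair is $(a_t,-re_t)$, which every later network fits. Finally, $f_{M+1}$ is continuous and realizes all the properties. So a training phase returning these networks satisfies the assumptions, and exactly $M$ iterations find counterexamples. ∎

## 4 Properties on Multiple Input-Output Pairs

Requirements such as monotonicity relate several evaluations of a network. A property on $k$ pairs has the form $F_{pre}(\bar x)\Rightarrow F_{post}(\bar x,\bar y)$, where $\bar x$ lists $k$ inputs and $\bar y$ lists $k$ outputs. The number $k$ may vary between properties. We write $f(\bar x)$ for the list of outputs of $f$ on these inputs. Realizability and counterexamples are defined as before, using $(\bar x,f(\bar x))$.

### Repair

The generalized loop (Zavatteri et al. 2026, Algorithm 2) maintains a finite set $\mathcal S$ of repaired pairs. It adds the pairs of each new counterexample to $\mathcal S$. It then adjusts the outputs throughout $\mathcal S$ so that every property on $k$ pairs holds on every $k$-tuple from $\mathcal S$, with repetitions allowed. A realizing function shows that this is feasible. Inputs are never changed or removed.

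The algorithm stops when verification contributes no new pair. This happens exactly when there is no counterexample, since tuples of already repaired pairs satisfy the properties and hence their relaxations.

### Termination

Old outputs can now change, which is why (Zavatteri et al. 2026, Sections 6 and 11) leaves termination open. Consecutive networks need no longer agree on old inputs. However, each network still satisfies the properties on those inputs. This is enough for the separation scheme of (Vazquez-Chanlatte et al. 2017), with Lemma 3.1 in place of a robustness function.

**Theorem 4.1.** *Let $\mathcal P$ be a finite realizable set of properties on multiple pairs, let $\varepsilon>0$ and $\ell\ge0$, and let $X$ be bounded. If every trained network is $\ell$-Lipschitz and has zero error on the current set $\mathcal S$, then the generalized loop terminates.*

*Proof.* Suppose it does not. Then some property, say on $k$ pairs, yields counterexamples at infinitely many iterations $t$. For each such $t$, let $\bar x_t\in X^k$ list the inputs of one of them. Let $C$ bound, for each constraint of this property's postcondition, the sum of the absolute values of all its coefficients.

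Take two such iterations $s<t$. The inputs in $\bar x_s$ occur in $\mathcal S$ when $f_t$ is trained, and $f_t$ fits $\mathcal S$. Since $\bar x_s$ satisfies the precondition, the postcondition is true at $(\bar x_s,f_t(\bar x_s))$. Its relaxation is false at $(\bar x_t,f_t(\bar x_t))$. Lemma 3.1 and the Lipschitz bound give
$$\varepsilon\le C\max(1,\ell)\,\|\bar x_t-\bar x_s\|.$$
No infinite sequence in the bounded set $X^k$ satisfies this for all $s<t$. ∎

## 5 Conclusions and Future Work

The termination theorem of Zavatteri, Bresolin, and Navarin follows from a Lipschitz estimate on the difference of consecutive networks. The same estimate gives the exact worst-case iteration count under its assumptions, and Lemma 3.1 also handles multiple input-output pairs.

Like the original theorem, our results assume that training keeps fitting the repaired data within a fixed Lipschitz bound. They do not show that any particular training algorithm does so. A natural next step is to design a repair phase that guarantees such a fit remains possible.
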